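# THE WORST-CASE STABILITY OF THE PARTIALLY SIMULTANEOUS HILDRETH METHOD IS LOGARITHMIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang's partially simultaneous version of Hildreth's algorithm is run, with fixed matrix, initialization and parameters, on two feasible right-hand sides in the unit ball at distance $\delta$. We prove that the two runs differ by $O(1/\log(1/\delta))$, uniformly in the iteration number, and that this order cannot be improved. It is attained by Hildreth's original cyclic method, started at zero, on one fixed matrix. For each constant relaxation parameter in $(0,2)$, it is also attained by the fully simultaneous method on four inequalities in the plane, with suitable periodic weights and a nonzero initialization. For the fully simultaneous method with constant weights, the worst-case order is $\sqrt\delta$.

## 1. Introduction

Hildreth's row-action method [6] computes the point of least norm in a polyhedron $\{x\mid Ax\le b\}$. Lent and Censor [10] added relaxation parameters and almost cyclic control, and Iusem and De Pierro [7] gave a simultaneous version with constant weights. Yang [15] placed both inside one algorithm, called PSIRA, in which the blocks of rows and their weights may change at every step. He proved that it converges whenever the constraints are feasible.

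The solution is a Lipschitz function of $b$. In practice, however, one obtains an iterate, and $b$ is often measured. It is therefore natural to ask whether the iterates are Lipschitz, or at least Hölder, functions of $b$, uniformly in the iteration number.

For a fixed problem, Hildreth's method converges linearly; see Iusem and De Pierro [8] and Deutsch and Hundal [5]. Pang [13] gives $O(1/k)$ estimates for the dual objective of Dykstra's algorithm, of which Hildreth's method is the half-space case. Bauschke, Burachik, Herman and Kaya [1] showed that Dykstra's iterates can *stall* for arbitrarily long, and Vestini and Kempf [14] computed the length of a stall.

The closest work on sensitivity known to us is that of Bolte, Pauwels and Vaiter [4]. They prove that the derivatives of nonsmooth iterations converge almost everywhere under a contraction hypothesis, and they show that automatic differentiation of the heavy-ball method can diverge. Growth of derivatives does not settle our question. Even exponential growth leaves a Hölder estimate intact when convergence is uniformly linear (Remark 2).

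In this paper we determine the worst-case modulus of continuity of the iterates over bounded feasible right-hand sides. It has order $\sqrt\delta$ for the algorithm of Iusem and De Pierro, and order $1/\log(1/\delta)$ for PSIRA. Taking the rows one at a time is enough to produce the logarithm (Section 4), and so is varying the weights in a single block (Section 5). In these examples, of the order of $1/\varepsilon$ digits of $b$ are needed to determine the run within $\varepsilon$, although $O(\log(1/\varepsilon))$ digits determine the solution. In particular, Yang's theorem cannot be strengthened to convergence in any Hölder norm with respect to $b$, even with an exponent depending on the matrix. The examples are specially constructed, and we make no claim about typical data.

## 2. The PSIRA algorithm and its modulus of stability

Let $A$ be an $m\times n$ matrix with nonzero rows $a_i$, $i\in I\equiv\{1,\dots,m\}$. Let $\Omega$ be the convex cone of all $b$ for which $Ax\le b$ is feasible. For $b\in\Omega$, let $x^*(b)$ solve

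$$\min \tfrac12\|x\|^2\quad\text{such that } Ax\le b. \tag{2.1}$$

Let $\Pi$ be a class of nonempty subsets of $I$ which cover $I$. We make Yang's assumptions on the parameters.

(i) The control satisfies $J_k\in\Pi$, and there is an integer $C$ with $\Pi\subset\{J_{k+1},\dots,J_{k+C}\}$ for all $k\ge0$.

(ii) The relaxation parameters satisfy $\varepsilon_1\le r^{(k)}\le2-\varepsilon_2$, where $\varepsilon_1,\varepsilon_2>0$.

(iii) The weights $\lambda_i^{(k)}$ have sum $1$, vanish for $i\notin J_k$, and exceed a fixed $\varepsilon_3>0$ for $i\in J_k$.

Writing $t^+\equiv\max(t,0)$, we can state the algorithm of [15] as follows.

**PSIRA Algorithm.**

*Initialization:* $z^{(0)}\in R^m_+$ and $x^{(0)}=-A^tz^{(0)}$.

*Typical step:*

$$z_i^{(k+1)}=\Big(z_i^{(k)}+r^{(k)}\lambda_i^{(k)}\,\frac{\langle a_i,x^{(k)}\rangle-b_i}{\|a_i\|^2}\Big)^+,\qquad x^{(k+1)}=x^{(k)}-A^t\big(z^{(k+1)}-z^{(k)}\big). \tag{2.2}$$

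*Hildreth's algorithm* is the case in which $r^{(k)}=1$ and the single rows $1,\dots,m$ are taken cyclically. One pass through the rows is a *sweep*.

DEFINITION 1. A *scheme* consists of $A$, $z^{(0)}$, and parameters satisfying (i)–(iii), all chosen independently of $b$. Its *modulus of stability* is

$$\omega(\delta)\equiv\sup\big\{\|x^{(k)}(b)-x^{(k)}(b')\| \;\big|\; k\ge0,\ b,b'\in\Omega,\ \|b\|,\|b'\|\le1,\ \|b-b'\|\le\delta\big\}.$$

The function $\omega$ is nondecreasing. If $z^{(0)}=0$, each $x^{(k)}$ is positively homogeneous in $b$. The letter $c$ will denote positive constants which depend only on the scheme and may change from one occurrence to the next.

The following fact is well known.

LEMMA 1. *The map $x^*$ is Lipschitz on $\Omega$.*

**Proof.** For a set $J$ of linearly independent rows, put $x_J(b)=A_J^t(A_JA_J^t)^{-1}b_J$, with $x_\emptyset=0$. By the Kuhn–Tucker conditions, $x^*=x_J$ on the closed polyhedral cone
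$$\{b\mid (A_JA_J^t)^{-1}b_J\le0,\ Ax_J(b)\le b\}.$$
By Carathéodory's theorem these cones cover $\Omega$. Hence every segment in $\Omega$ splits into finitely many closed segments, on each of which $x^*$ is one of the linear maps $x_J$. ∎

## 3. Stability theorem for PSIRA algorithm

THEOREM 1. *Assumptions: A scheme is given, and $0<\delta\le1/2$.*

*Conclusions:* (a) $\omega(\delta)\le c/\log(1/\delta)$.

(b) *If $J_k=I$ for all $k$ and the weights do not depend on $k$, then $\omega(\delta)\le c\sqrt\delta$.*

The proof rests on a rate of convergence which is uniform in $b$. Rescaling the rows, together with the components of $b$ and $z$, leaves $x^{(k)}$ unchanged. We may thus assume in this section that $\|a_i\|=1$ and that $b$ ranges over a fixed bounded subset of $\Omega$.

We quote a theorem of Meshulam [11], in the uniform version of Bauschke and Tung [2, Theorem 4.3].

THEOREM 2. *Given finitely many affine subspaces $H$ of $R^n$ and $0<\lambda<2$, there is a constant $M_0$ such that $\|Rx\|\le\|x\|+M_0$ for every $x$ and every finite product $R$ of the relaxed projections $(1-\lambda)\mathrm{Id}+\lambda P_H$.*

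LEMMA 2. *There is $M\ge2$, depending only on $A$ and $\varepsilon_2$, with the following property. Suppose that $\beta>0$, $\|d^{(0)}\|\le\beta$, and*

$$d^{(k+1)}=d^{(k)}-\sum_i\tau_{ik}\big(\langle a_i,d^{(k)}\rangle-\sigma_i\big)a_i, \tag{3.1}$$

*where $\tau_{ik}\ge0$, $\sum_i\tau_{ik}\le2-\varepsilon_2$, and $\tau_{ik}=0$ whenever $|\sigma_i|>\beta$. Then $\|d^{(k)}\|\le M\beta$ for all $k$.*

**Proof.** By scaling, let $\beta=1$. Apply Theorem 2 to the hyperplanes $\langle a_i,x\rangle=\pm1$ with $\lambda=2-\varepsilon_2$. Each step (3.1) is a convex combination of these relaxed projections and the identity. All these maps are affine, so, as in [2, Corollary 4.4], $d^{(k)}$ is a convex combination of points $Rd^{(0)}$. ∎

LEMMA 3. *For all $k\ge1$, $\|x^{(k)}(b)-x^*(b)\|\le c/k$, with $c$ independent of $b$ in the given bounded set.*

**Proof.** Put $d^{(k)}=x^{(k)}-x^*$, $\sigma=b-Ax^*\ge0$ and $\Delta^{(k)}=z^{(k+1)}-z^{(k)}$. Define

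$$G_k=\tfrac12\|d^{(k)}\|^2+\langle\sigma,z^{(k)}\rangle,\qquad \nu_k=\max\big(\{\|d^{(k)}\|\}\cup\{\sigma_i\mid z_i^{(k)}>0\}\big).$$

By (2.2), $\Delta_i^{(k)}=\tau_{ik}(\langle a_i,d^{(k)}\rangle-\sigma_i)$ with $0\le\tau_{ik}\le r^{(k)}\lambda_i^{(k)}$, where we take $\tau_{ik}=0$ if $\Delta_i^{(k)}=0$. Thus (3.1) holds. Considering $z_i^{(k)}>0$ and $z_i^{(k)}=0$ separately, we also get

$$\|\Delta^{(k)}\|_1\le4\nu_k. \tag{3.2}$$

*Step 1.* The number $G_k$ is the gap between the optimal value and the dual objective at $z^{(k)}$. Inequality (3.3) of [15] gives
$$G_k-G_{k+1}\ge\tfrac14\varepsilon_2\|\Delta^{(k)}\|^2.$$

We also use Yang's perturbed problems [15, Lemma 3, Theorem 2, and the proof of Lemma 4]. For $k>C$, let $u=u(i)\ge k-C$ be the last index before $k$ with $i\in J_u$, and put

$$b_i^{(k)}=b_i+\frac{\Delta_i^{(u)}}{r^{(u)}\lambda_i^{(u)}}+\langle a_i,x^{(k)}-x^{(u)}\rangle .$$

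Then $Ax^{(k)}\le b^{(k)}$, with equality in row $i$ if $z_i^{(k)}>0$. Hence $x^{(k)}=x^*(b^{(k)})$, and Lemma 1 gives $\|d^{(k)}\|\le c\|b^{(k)}-b\|$. If $z_i^{(k)}>0$, then $\sigma_i=b_i-b_i^{(k)}+\langle a_i,d^{(k)}\rangle$. Therefore

$$\nu_k^2\le c\|b^{(k)}-b\|^2\le c\,(G_{k-C}-G_k)\qquad(k>C). \tag{3.3}$$

*Step 2.* We claim that

$$\nu_l\le M^{m+1}\nu_k\qquad(l\ge k). \tag{3.4}$$

If $\nu_k=0$, the iteration is stationary by (3.2). Otherwise one of the $m+1$ intervals $(M^j\nu_k,M^{j+1}\nu_k]$, $0\le j\le m$, contains no $\sigma_i$. Call it $(\beta,M\beta]$.

The rows with $\sigma_i>\beta$ have zero multipliers at time $k$. If this remains true up to time $l$, then Lemma 2 gives $\|d^{(l)}\|\le M\beta$. These rows have $\sigma_i>M\beta$, so their multipliers are still zero at time $l+1$. By induction, $\nu_l\le M\beta$ for all $l\ge k$, which proves (3.4).

*Step 3.* Let $\bar\nu_k=\sup_{l\ge k}\nu_l$ and $\beta_j=2^{-j}\bar\nu_0$. By (3.4) and Lemma 1, $\beta_0\le c$, and we may assume $\beta_0>0$. The sets
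$$E_j=\{k\mid\beta_{j+1}<\bar\nu_k\le\beta_j\}$$
are consecutive, possibly empty, intervals of integers. Put $N_j=|E_j|$, $k_j=N_0+\dots+N_{j-1}$ and $Z_j=\|z^{(k_j)}\|_1$. Let $\sigma_{[j]}$ be the largest $\sigma_i$ not exceeding $\beta_j$, or $0$ if there is none.

We have $G_{k_j}\le\beta_j^2/2+\sigma_{[j]}Z_j$. By (3.3) and (3.4), $G$ falls by at least a constant multiple of $\beta_j^2$ in every $C+1$ steps within $E_j$. Hence, inductively, each $N_j$ is finite and

$$N_j\le c\big(1+\sigma_{[j]}Z_j/\beta_j^2\big). \tag{3.5}$$

Together with (3.2), this yields
$$Z_{j+1}\le Z_j+4\beta_jN_j\le(1+c\,\sigma_{[j]}/\beta_j)Z_j+c\beta_j .$$
Each positive $\sigma_i$ contributes at most $2$ to $\sum_j\sigma_{[j]}/\beta_j$, so this sum is at most $2m$. It follows that $Z_j\le c$ for all $j$, and then (3.5) gives $N_j\le c/\beta_j$.

If $k\in E_j$, then $k\le N_0+\dots+N_j\le c/\beta_j$, so $\|d^{(k)}\|\le\beta_j\le c/k$. If $k$ lies in no $E_j$, then $d^{(k)}=0$. ∎

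**Proof of Theorem 1.** Let $\|b-b'\|\le\delta$ and $X_k=\|x^{(k)}(b)-x^{(k)}(b')\|$. By Lemmas 1 and 3,

$$X_k\le c\,(1/k+\delta). \tag{3.6}$$

(a) The steps (2.2) are Lipschitz in $(z,b)$, uniformly in $k$. Hence $X_k\le\Lambda^k\delta$ for some $\Lambda>1$. Use this bound for $k\le\log(1/\delta)/(2\log\Lambda)$, and use (3.6) for larger $k$.

(b) Let $D=\mathrm{diag}(\lambda_i)$. The matrix $D^{1/2}AA^tD^{1/2}$ is positive semidefinite with trace $1$. Hence $z\mapsto z-r^{(k)}DAA^tz$ is nonexpansive in the norm $\|D^{-1/2}z\|$. So is the componentwise positive part. It follows that $X_k\le ck\delta$. Use this for $k\le\delta^{-1/2}$, and use (3.6) for larger $k$. ∎

REMARK 1. The order in (b) is attained. Take $A=(-1,-1)^t$, equal weights, $r^{(k)}=1$, $z^{(0)}=0$ and $b_N=-(1,\,1-1/N)$. For $1\le k\le2N-1$ we have $x^{(k)}=1-1/(2N)$, while $z_2$ falls to zero in steps of $1/(4N)$. After that the error is halved at each step. Thus
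$$x^{(2N+1)}(b_N)-x^{(2N+1)}(b_{N+1})=\frac1{2N+2}-\frac1{8N}\ge\frac1{8N}.$$
Halving both right-hand sides gives $\omega(1/(2N^2))\ge1/(16N)$.

REMARK 2. Suppose that the rows are linearly independent, and let $z^*$ be the dual solution. Since $z_i^*=0$ whenever $\sigma_i>0$, we have $\langle\sigma,z^{(k)}\rangle\le\nu_k\|z^{(k)}-z^*\|_1\le c\nu_k^2$. So $G_k\le c\nu_k^2$, and (3.3) gives a uniform linear rate. Together with $X_k\le\Lambda^k\delta$, this gives $\omega(\delta)\le c\delta^\alpha$ for some $\alpha>0$. Dependent rows are therefore necessary in the examples which follow.

## 4. Instability theorem for Hildreth's algorithm

THEOREM 3. *There is a matrix $A$ with $24$ columns for which Hildreth's algorithm, with $z^{(0)}=0$, satisfies $\omega(\delta)\ge c/\log(1/\delta)$ for all sufficiently small $\delta$.*

The construction has three parts. An *amplifier* enlarges a perturbation as long as one of its multipliers is alternately positive and zero. A *clock* forces this alternation, but its amplitude decays geometrically. A *ring* of five constraints passes through stalls of geometrically decreasing lengths, and each new stall restarts the clock. The perturbation then grows for $L$ sweeps on data of size $O(L)$.

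We first show that Hildreth's algorithm can carry out any recursion

$$w(k+1)=w(k)-\eta(k)+K\eta(k),\qquad \eta_i(k)=\min(w_i(k),g_i), \tag{4.1}$$

in which $K$ is diagonally similar to a strict contraction. Factorizations of contractions into projections are known from Kuo and Wu [9] and Oikhberg [12]. We prove the simple case that we need.

LEMMA 4. *Let $g\in[0,\infty]^N$, and let $K$ be an $N\times N$ matrix with $\|DKD^{-1}\|<1$ for a positive diagonal matrix $D$. There are a matrix $A$, of size $m\times2N$, and a vector $\bar b\ge0$ with the following property. For any $w(0)$, put $p=(Dw(0),0)$ and $b=\bar b-Ap$. Then $b\in\Omega$, and Hildreth's algorithm with $z^{(0)}=0$ satisfies*

$$x^{(km)}(b)+p=(DK\eta(k-1),\,0)\qquad(k\ge1).$$

**Proof.** Replacing $w,g,K$ by $Dw,Dg,DKD^{-1}$, we may assume that $D$ is the identity.

Let $e,f$ be orthonormal, and let $0=\theta_0\le\dots\le\theta_l=\pi/2$. Project successively onto the hyperplanes through $0$ with normals $-\sin\theta_j\,e+\cos\theta_j\,f$, $1\le j\le l$. The product fixes $\{e,f\}^\perp$ and sends $e$ to $\prod_j\cos(\theta_j-\theta_{j-1})\,f$. As the angles vary, the coefficient takes every value between $0$ and $\cos^l(\pi/(2l))$. Since $l$ is arbitrary, every value in $[0,1)$ occurs.

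Write a singular value decomposition $K=\sum_i\kappa_iu_iv_i^t$, and let $e_i$ be the unit vectors of $R^N$. Use the above construction, in $N$ mutually orthogonal planes, to send each $(v_i,0)$ to $\sqrt{\kappa_i}\,(0,e_i)$. Use it again to send each $(0,e_i)$ to $\sqrt{\kappa_i}\,(u_i,0)$. We obtain a product of projections onto hyperplanes which maps $(y,0)$ to $(Ky,0)$ for every $y$.

The first rows of $A$ are $(e_i,0)$, for those $i$ with $g_i<\infty$, and their components of $\bar b$ are $g_i$. Next, for each of the above hyperplanes in order, come its two unit normals $a$ and $-a$, with components $0$ in $\bar b$. The point $-p$ is feasible. In the variable $\hat x=x+p$, the right-hand side is $\bar b$ and the starting point is $p$.

After the step with a row $a$ of such a pair, $\langle a,\hat x\rangle\le0$. The step with $-a$ is therefore not truncated, and it lands on the hyperplane. Both moves are parallel to $a$, so the pair acts as the orthogonal projection, whatever its multipliers are.

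Suppose that after $k$ sweeps $\hat x=(\xi,0)$ and $\xi+\zeta=w(k)$, where $\zeta$ lists the multipliers of the first rows and $\zeta_i=0$ if $g_i=\infty$. This holds for $k=0$. The first rows change $\zeta$ to $w(k)-\eta(k)$ and $\hat x$ to $(\eta(k),0)$. The pairs then change $\hat x$ to $(K\eta(k),0)$. By (4.1), this completes the induction. ∎

The ring is the recursion

$$y_i(k+1)=y_i(k)^+-1-0.1\,u_{i-1}(k)+0.91\,u_{i+2}(k),\qquad u_i(k)\equiv(-y_i(k))^+, \tag{4.2}$$

with indices taken modulo $5$. It was suggested by the spiralling reflected paths in an orthant of Bernard and El Kharroubi [3]. All decimals in the following definitions and in Lemma 5 are exact.

DEFINITION 2. Let $\varphi=2.0028/1.81$, so that $1/0.91<\varphi<1.11$. Put

$$T_0=T_1=4,\qquad T_j=90\,T_{j-1}+1110\,(T_{j-2}-2)\quad(j\ge2),$$

$$P_j=1.11\,T_j-1.018-0.9\varphi\quad(j\ge0),\qquad Q_j=P_{j-1}+0.09\,T_j-0.182\quad(j\ge1),$$

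$$Y_j=(-1,\,-1.1,\,-\varphi,\,P_j,\,Q_j).$$

The $T_j$ are even integers with $T_{j-1}\le T_j\le1200\,T_{j-1}$. All $P_j$ and $Q_j$ are positive.

LEMMA 5. *Let $j\ge2$ and $y(0)=Y_j$. Then $y(T_j)$ is a cyclic shift of $Y_{j-1}$. For $k=0,1,\dots,T_j-1$, the quantity $\sum_iu_i(k)-2.1$ takes the values $\varphi,\ 0.11,\ 0.01,\ 0,\dots,0$.*

**Proof.** Put $\psi=0.91\varphi-1>0$ and $P=P_j-0.1\varphi$. Substitution in (4.2) gives the following table.

| $k$ | $y_1$ | $y_2$ | $y_3$ | $y_4$ | $y_5$ |
|---|---|---|---|---|---|
| $0$ | $-1$ | $-1.1$ | $-\varphi$ | $P_j$ | $Q_j$ |
| $1$ | $\psi$ | $-1.1$ | $-1.11$ | $P-0.09$ | $Q_j+0.001$ |
| $2$ | $\psi+0.0101$ | $-1$ | $-1.11$ | $P-1.201$ | $Q_j+0.002$ |
| $3$ | $\psi+0.0202$ | $-1$ | $-1.1$ | $P-2.312$ | $Q_j-0.088$ |

From $k=3$ on, each step adds $(0.001,\,0,\,0,\,-1.11,\,-0.09)$ as long as $y_4,y_5\ge0$. By Definition 2 this gives $y_4(T_j-1)=1.11-\varphi>0$ and $y_5(T_j)=P_{j-1}>0$. The rule therefore applies up to time $T_j$, and

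$$y(T_j)=(0.001\,T_j+0.91\varphi-0.9828,\ -1,\ -1.1,\ -\varphi,\ P_{j-1}).$$

Finally,
$$Q_{j-1}=1.11\,T_{j-2}+0.09\,T_{j-1}-1.2-0.9\varphi=0.001\,T_j+1.02-0.9\varphi .$$
This equals $y_1(T_j)$, because $1.81\varphi=2.0028$. The second assertion is read from the table. ∎

For the amplifier, put

$$B=\begin{pmatrix}-0.5&-0.8\\0.8&-0.5\end{pmatrix},\qquad E=\begin{pmatrix}1&-0.8\\0&-0.5\end{pmatrix},\qquad\text{so that}\quad BE=\begin{pmatrix}-0.5&0.8\\0.8&-0.39\end{pmatrix}.$$

We have $\|B\|^2=0.89$. The characteristic polynomial of $BE$ is $t^2+0.89t-0.445$, which is negative at $t=-1$. So $BE$ has an eigenvalue $-\mu$ with $\mu>1$. Let $\xi^*$ be a corresponding unit eigenvector, and put $\rho=\mu^{-1/1200}$.

DEFINITION 3. Let $N=12$, $\gamma=1/1.81$, and

$$g=(\gamma,\gamma,\gamma,\gamma,\gamma,\ 1,\ \infty,\infty,\ \infty,\infty,\ 0,\infty).$$

Define $K$ by

$$\begin{aligned}
(K\eta)_i&=0.1\,\eta_{i-1}-0.91\,\eta_{i+2}\qquad(1\le i\le5,\ \text{indices modulo }5),\\
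(K\eta)_6&=0,\\
(K\eta)_7&=\varphi^{-1}\Big[(5\gamma-2.1)\eta_6-\sum_{i=1}^5\eta_i-0.11\,\eta_7-0.01\,\eta_8\Big],\qquad (K\eta)_8=\eta_7,\\
(K\eta)_9&=\rho\,\eta_{10}+\eta_7,\qquad (K\eta)_{10}=\eta_9,\\
\begin{pmatrix}(K\eta)_{11}\\(K\eta)_{12}\end{pmatrix}&=B\begin{pmatrix}\eta_{11}+\eta_{10}\\ \eta_{12}\end{pmatrix}+\begin{pmatrix}\rho\,\eta_{10}+\eta_7-2\eta_9\\0\end{pmatrix}.
\end{aligned}$$

LEMMA 6. *There is a positive diagonal matrix $D$ with $\|DKD^{-1}\|<1$.*

**Proof.** The matrix $K$ is block lower triangular, with diagonal blocks of sizes $5,1,2,2,2$. The first block is circulant, hence normal. The squared moduli of its eigenvalues are at most
$$0.1^2+0.91^2+0.182\cos(\pi/5)<0.99 .$$
The second block is $0$ and the fifth is $B$. The third has norm less than $1$ after conjugation by $\mathrm{diag}(1,0.1)$. The fourth has norm $\sqrt\rho$ after conjugation by $\mathrm{diag}(1,\sqrt\rho)$.

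Now multiply the $j$-th group of coordinates by $\varepsilon^j$. This preserves the diagonal blocks, and the other blocks tend to $0$ as $\varepsilon\to0$. ∎

**Proof of Theorem 3.** Let $A$ and $\bar b$ be given by Lemma 4 for these $K$ and $g$. They are fixed from now on. For $J\ge2$, put $L=L_J\equiv T_J+\dots+T_2$. Start (4.1) at

$$w(0)=\big(Y_J+(\gamma,\dots,\gamma),\ \ L+1,\ \ 0,0,\ \ 1,0,\ \ (1,0)+\xi(0)\big),$$

where either $\xi(0)=0$ or $\xi(0)=\frac12\mu^{-(L+4)/2}\xi^*$. In both cases $\|w(0)\|\le cL$. The first ten coordinates are the same in the two runs.

*The ring.* The numbers $y_i=w_i-\gamma$, $1\le i\le5$, obey (4.2), with $u_i=\gamma-\eta_i$. The recursion (4.2) commutes with cyclic shifts. By Lemma 5, the time interval $[0,L)$ thus splits into phases of lengths $T_J,\dots,T_2$. Let $t_j$ be the starting time of the phase of length $T_j$. Every $t_j$ is even.

*The clock.* We have $\eta_6(k)=1$ for $k\le L$. Put $v_k=w_7(k)$ and $h_k=w_9(k)$, with $v_{-1}=h_{-1}=0$. For $0\le k<L$,

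$$\varphi v_{k+1}+0.11\,v_k+0.01\,v_{k-1}=\sum_iu_i(k)-2.1,\qquad h_{k+1}=\rho h_{k-1}+v_k .$$

By Lemma 5 and induction, $v_{k+1}=1$ if $k$ is one of the $t_j$, and $v_{k+1}=0$ otherwise. Hence $h_k=0$ for odd $k$, and $h_k\ge\rho^{T_j/2}$ for even $k\in(t_j,\,t_j+T_j]$.

For such $k$ we have $L-k+4\ge T_{j-1}\ge T_j/1200$. Since also $h_0=1$,

$$h_k\ge\mu^{-(L-k+4)/2}\qquad(k\text{ even},\ 0\le k\le L). \tag{4.3}$$

*The amplifier.* Put $f=(w_{11},w_{12})$, $\bar f=(\eta_{11},\eta_{12})$ and $e=(1,0)$. Then

$$f(k+1)=f(k)-\bar f(k)+B\big(\bar f(k)+h_{k-1}e\big)+(h_{k+1}-2h_k)e .$$

Let $k\le L-2$ be even, and suppose that $f(k)=h_ke+\xi$ with $2\|\xi\|\le h_k$. The first component of $f(k)$ is nonnegative, so $\bar f(k)=(0,\xi_2)$ and
$$f(k+1)=-h_ke+E\xi .$$
The first component of this vector is nonpositive, so $\bar f(k+1)=f(k+1)$ and
$$f(k+2)=h_{k+2}e+BE\xi .$$

By (4.3) and induction, both runs satisfy $f(k)=h_ke+(-\mu)^{k/2}\xi(0)$ for all even $k\le L$. Their values of $f(L)$ are therefore at distance $\frac12\mu^{-2}$. Since $\bar f(L-1)=f(L-1)$, the vector $f(L)$ consists of the last two components of $K\eta(L-1)$.

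*Scaling.* For large $J$, Lemma 4 now gives $b,b'\in\Omega$ such that

$$\|b\|,\|b'\|\le c_1L,\qquad\|b-b'\|\le c_1\mu^{-L/2},\qquad\|x^{(Lm)}(b)-x^{(Lm)}(b')\|\ge c_2 ,$$

where $c_1,c_2>0$ do not depend on $J$. The last inequality uses the fact that the two translations $p$ differ by only $O(\mu^{-L/2})$. Divide $b$ and $b'$ by $c_1L$. By homogeneity,
$$\omega(\mu^{-L_J/2})\ge \frac{c_2}{c_1L_J}.$$

Given a small $\delta$, take the least $J$ with $\mu^{-L_J/2}\le\delta$. Since $L_J\le1201\,L_{J-1}$, we have $L_J\le c\log(1/\delta)$, and the theorem follows. ∎

REMARK 3. The feasible sets above have empty interior, because of the pairs $\pm a$. This can be avoided if a nonzero initialization is allowed. Choose $v\in R^{24}$ with negative coordinates and orthogonal to none of the normals. From each pair keep only the row with $\langle a,v\rangle<0$. Then $Av<0$, so every $b$ is strictly feasible.

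Give the retained rows a small fixed positive initial multiplier. Scale the example by $\kappa=c_0/L$, and add $Ax^{(0)}$ to the right-hand sides. The vectors $\eta(k)$, $k<L$, are bounded independently of $J$, so these multipliers change by $O(\kappa)$ per sweep. For small $c_0$ they stay positive for $L$ sweeps. The retained rows then act as exact projections, and the same lower bound holds.

## 5. Instability theorem for variable weights

We now show that the constancy of the weights cannot be dropped from Theorem 1(b), however small the relaxation parameter is.

THEOREM 4. *Assumptions:* (1) *The rows of $A$ are $a_1=a_2=(1,0)$, $a_3=(2,-1)$ and $a_4=(1,-1)$,*

(2) *$z^{(0)}=\frac1{26}(0,1,1,1)$, and*

(3) *$J_k=I$ and $r^{(k)}=r$ for all $k$, where $0<r<2$.*

*Conclusion: There is a periodic sequence of positive weights, depending on $r$, for which $\omega(\delta)\ge c/\log(1/\delta)$ for all sufficiently small $\delta$.*

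For this matrix every $b$ is strictly feasible. A period of the weights consists of five *stages* of $N$ steps each, whose *leading rows* are $4,1,2,3,1$ in this order. The leading row has weight $1-3\tau$, and each other row has weight $\tau$. We shall take $N$ large and then $\tau>0$ small.

DEFINITION 4. The *model* is the recursion (2.2) with right-hand side $\bar b=(0,2,-7,0)$, in which the positive part is omitted for $i=2,3,4$. Its state is $(x,z_1)$. Let $F_{N,\tau}(p)$ be the value of $x$ after one period from the state $(p,0)$. Let $U$ be the closed disc of radius $1/4$ about $\bar p=(-1,3)$, and put

$$F(p)=\bar p+W(p-\bar p),\qquad W=\frac1{10}\begin{pmatrix}7&7\\4&4\end{pmatrix}.$$

LEMMA 7. *For every $\varepsilon>0$ there are $N$ and $\tau\in(0,1/3)$ with the following properties. Each period which starts in $U\times\{0\}$ ends with $z_1=0$. On $U$, the supremum norm and the Lipschitz constant of $F_{N,\tau}-F$ are at most $\varepsilon$.*

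**Proof.** First replace each stage by one unrelaxed step with its leading row. Let $p\in U$ and $t=(p_1+p_2)/2$, so that $|t-1|<1/5$. The successive points are

$$(t,t),\quad(0,t),\quad(2,t),\quad\Big(\frac{2t-12}5,\frac{4t+11}5\Big),\quad\Big(\frac{7t-12}5,\frac{4t+11}5\Big)=F(p).$$

The multiplier $z_1$ becomes $t$ in the second stage. It returns to $0$ in the fifth, because $7t-12<0$.

Next let $\tau=0$ and let $N$ be large. Each of the first four stages is then a relaxed projection with parameter $1-(1-r)^N$. For the second stage this holds because it starts at a point with $x_1\ge1/2$, and after $j\ge1$ steps $z_1$ is $1-(1-r)^j>0$ times that value. In particular, the argument of the positive part for $z_1$ is bounded below by a positive number throughout stages two to four.

The fifth stage starts with $z_1\le2$ and conserves $w\equiv x_1+z_1\le-1/2$. There the argument is
$$(1-r)z_1+rw\le z_1-r/2 .$$
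If $N>4/r+1$, the argument in the last step is thus at most $-r/2$. It follows that $F_{N,0}$ is affine on $U$, and that its coefficients tend to those of $F$ as $N\to\infty$.

Fix a large $N$. By uniform continuity, the strict signs just found persist on $U$ for small $\tau>0$. So $F_{N,\tau}$ is a continuous selection from finitely many affine maps. These are obtained by choosing, at each step, either the argument or $0$ as the new value of $z_1$. The argument is chosen throughout stages two to four, and $0$ is chosen in the last step.

The coefficients of these affine maps are continuous in $\tau$, and at $\tau=0$ all the maps equal $F_{N,0}$. Indeed, in the first stage both choices give $z_1=0$. In the fifth stage all choices conserve $x+z_1a_1$ and end with $z_1=0$.

On a convex set, the Lipschitz constant of a continuous selection from finitely many affine maps is at most the largest of their Lipschitz constants. Applying this to $F_{N,\tau}-F$ proves the lemma. ∎

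**Proof of Theorem 4.** Take $N$ and $\tau$ from Lemma 7 with a small $\varepsilon\le0.01$, and write $\tilde F=F_{N,\tau}$. The eigenvalues of $W$ are $0$ and $1.1$. For small $\varepsilon$, the map
$$p\mapsto\bar p+(\mathrm{Id}-W)^{-1}(\tilde F-F)(p)$$
is a contraction of $U$ into the disc of radius $1/8$ about $\bar p$. Its fixed point $\tilde p$ is also a fixed point of $\tilde F$.

Put $\ell(d)=|d_1+d_2|$. Suppose that $\|d\|\le\min(\ell(d),1/8)$, and let $d'=\tilde F(\tilde p+d)-\tilde p$. Then $\|d'-Wd\|\le0.01\,\ell(d)$. Since $\ell(Wd)=1.1\,\ell(d)$ and $\|Wd\|=\sqrt{0.65}\,\ell(d)$, we get

$$\ell(d')\ge1.08\,\ell(d)\ge\|d'\| .$$

Let $L$ be a large integer and $p'=\tilde p+(1.08^{-L},0)$. By the last inequality, the orbit of $p'$ under $\tilde F$ first reaches a distance greater than $1/8$ from $\tilde p$ after some number $j\le L$ of periods. Each of these $j$ periods starts in $U$.

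We now return to the algorithm. For $p\in\{\tilde p,p'\}$ and $\kappa=c_0/L$, put

$$b(p)=A(x^{(0)}-\kappa p)+\kappa\bar b .$$

The pair $\big(p+(x^{(k)}-x^{(0)})/\kappa,\ z_1^{(k)}/\kappa\big)$ follows the model as long as $z_2,z_3,z_4$ remain positive. During a period which starts in $U$, these multipliers change by at most $c\kappa$. If $c_0$ is a sufficiently small constant, they therefore remain positive for all $j$ periods.

Since $\|Ax^{(0)}\|=\sqrt{168}/26<1/2$, for large $L$ both right-hand sides lie in the unit ball and are at distance at most $1.08^{-L}$. Hence

$$\omega(1.08^{-L})\ge\frac{c_0}{8L}$$

for all large $L$. As $\omega$ is nondecreasing, this proves the theorem. ∎

REMARK 4. The same proof works with $\tau=0$ and singleton blocks. Thus, for this matrix and initialization and every constant $r\in(0,2)$, the algorithm of Lent and Censor also attains the logarithmic order under a suitable periodic almost cyclic control. For strictly cyclic control we have proved the lower bound only for $r=1$.

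## REFERENCES

1. H. H. Bauschke, R. S. Burachik, D. B. Herman and C. Y. Kaya, *On Dykstra's algorithm: finite convergence, stalling, and the method of alternating projections*, Optim. Lett., **14** (2020), 1975–1987.

2. H. H. Bauschke and T. T. Tung, *Extending Meshulam's result on the boundedness of orbits of relaxed projections onto affine subspaces from finite to infinite-dimensional Hilbert spaces*, arXiv:2602.00544 (2026).

3. A. Bernard and A. El Kharroubi, *Régulations déterministes et stochastiques dans le premier "orthant" de $R^n$*, Stochastics Stochastics Rep., **34** (1991), 149–167.

4. J. Bolte, E. Pauwels and S. Vaiter, *Automatic differentiation of nonsmooth iterative algorithms*, arXiv:2206.00457 (2022).

5. F. Deutsch and H. Hundal, *The rate of convergence of Dykstra's cyclic projections algorithm: the polyhedral case*, Numer. Funct. Anal. Optim., **15** (1994), 537–565.

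6. C. Hildreth, *A quadratic programming procedure*, Naval Res. Logist. Quart., **4** (1957), 79–85.

7. A. N. Iusem and A. R. De Pierro, *A simultaneous iterative method for computing projections on polyhedra*, SIAM J. Control Optim., **25** (1987), 231–243.

8. A. N. Iusem and A. R. De Pierro, *On the convergence properties of Hildreth's quadratic programming algorithm*, Math. Programming, **47** (1990), 37–51.

9. K.-H. Kuo and P. Y. Wu, *Factorization of matrices into partial isometries*, Proc. Amer. Math. Soc., **105** (1989), 263–272.

10. A. Lent and Y. Censor, *Extensions of Hildreth's row-action method for quadratic programming*, SIAM J. Control Optim., **18** (1980), 444–454.

11. R. Meshulam, *On products of contractions*, Discrete Math., **154** (1996), 307–310.

12. T. Oikhberg, *Products of orthogonal projections*, Proc. Amer. Math. Soc., **127** (1999), 3659–3669.

13. C. H. J. Pang, *The supporting halfspace-quadratic programming strategy for the dual of the best approximation problem*, arXiv:1601.01174 (2016).

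14. C. Vestini and I. Kempf, *Fast-forwarding stalling in Dykstra's algorithm*, arXiv:2511.18132 (2025).

15. H.-J. Yang, *A partially simultaneous extension of Hildreth's iterative row-action method for quadratic programming*, Bull. Inst. Math. Acad. Sinica, **17** (1989), no. 2.
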